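# THE DEGREE OF LINEAR COMPLEMENTARITY MAPS WITH FEW NEGATIVE MINORS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Given a real $n\times n$ matrix $M$ and a vector $q$, the linear complementarity problem asks for $x,y\in\mathbb R^n$ with

$$x-My=q,\qquad x,y\ge 0,\qquad x_iy_i=0\quad(1\le i\le n). \tag{1}$$

Its solutions correspond to the inverse images of $q$ under $P_M(z)=z^+-Mz^-$. This map is linear on each orthant, and the determinants of its $2^n$ pieces are the principal minors of $M$, the empty minor being 1.

Let $T$ be any continuous map of $\mathbb R^n$ that is linear and non-singular on each orthant. Suppose $k$ of its pieces have negative determinant and $p=2^n-k$ have positive determinant, with $k,p\ge1$. Howe's main estimate [H, Proposition 5.1] is

$$\deg T<\min\left\{\tfrac32k,\ \tfrac12p\right\}. \tag{2}$$

From it he deduces an exponential bound in terms of $n$, and he shows by examples that the degree can grow exponentially (see also [H-S]).

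The dependence on $n$ was taken further by Morris [M] and Stewart [St]. Stewart's examples have degrees of size about $2^n/\sqrt{2\pi n}$. The dependence on the signs of the minors has been studied for special patterns. Kojima and Saigal [K-S] treat a single exceptional orthant, and [M-P-S] and [Sr2] treat matrices of exact order, for which the sign of a minor is determined by its size. A survey is given in [Sr1]. We know of no earlier improvement of the term $\frac32k$ for arbitrary sign patterns.

We shall improve both terms of (2). Under the same hypotheses, and with all logarithms to base 2,

$$\deg T\le\min\left\{k,\quad 1+\frac{2k\log(11k)}{n},\quad \frac{p\log p}{2n}\right\}. \tag{3}$$

The constant 1 in the first term cannot be lowered. The second term shows that the degree is governed by $k/n$ rather than by $k$.

Our main result says that this is the correct scale. For an integer $d\ne0,1$ that occurs as the degree of such a map of $\mathbb R^n$, let $K(n,d)$ be the least possible number of negative pieces. Let $\Delta=\max(d-1,-d)$ be the distance from $d$ to $\{0,1\}$. Then

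$$\frac{n\Delta}{2\log(11\Delta)}\ \le\ K(n,d)\ \le\ 32\,n\Delta\sqrt{\log(4\Delta)}. \tag{4}$$

Thus $K(n,d)$ is determined up to a factor $O(\log^{3/2}(4\Delta))$ that does not depend on $n$. We do not close this logarithmic gap. When $k\to\infty$ and $\log k=o(n)$, estimate (3) improves on (2) by an unbounded factor. When $k$ is exponential in $n$, the gain over $\frac32k$ is a constant factor.

Section 2 collects the degree theory we need. Section 3 computes the degree from one halfspace and proves the first bound in (3). Section 4 proves the other two bounds and the left side of (4), and applies them to the number of solutions of (1). Section 5 constructs the examples and completes the proof of (4). Section 6 lists some open questions.

## 2. Degree Theory on Semiorthants

Let $\mathcal P$ be the space of continuous maps $T:\mathbb R^n\to\mathbb R^n$ that agree on each orthant $Q$ with a linear map $T_Q$. Such a map is determined by the $2n$ vectors $T(\pm e_i)$, which may be chosen freely. It is *weakly non-degenerate* if it vanishes only at 0, and *non-degenerate* if every $T_Q$ is invertible.

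For non-degenerate $T$, put $\epsilon(Q)=\operatorname{sign}\det T_Q$, and call $Q$ positive or negative accordingly. We say that $Q$ *covers* $q$ if $q$ is the image of an interior point of $Q$. We call $q$ *regular* if it is not the image of a point with a zero coordinate. Regular values are dense. We use two standard facts [H, Sections 2–4].

**(DEG1)** The weakly non-degenerate maps form an open subset of $\mathcal P$, on which the degree is defined and locally constant.

**(DEG2)** If $T$ is non-degenerate and $q$ is regular, then $\deg T$ is the sum of $\epsilon(Q)$ over the orthants covering $q$.

Following $T$ by a reflection changes the sign of the degree and of every orthant. We call this *reversing* $T$. Also, if $T$ has a positive orthant $Q=E\mathbb R^n_+$, with $E$ a diagonal matrix of signs, then $(T_QE)^{-1}TE$ has the form $P_M$. It has the same degree and the same number of negative orthants as $T$. So our examples can be converted into matrices.

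We say $T$ is in *general position* if any $n$ of the vectors $T(\pm e_i)$ are independent. A small perturbation puts a non-degenerate map in general position without changing its degree or its signs.

A *semiorthant* is a set $S=\{x:s_ix_i\ge0\text{ for }i\in I\}$, where $s_i=\pm1$. The coordinates outside $I$ are *free*. We write $k(S)$ for the number of negative orthants in $S$.

We recall Howe's local map. Let $T$ be non-degenerate, let $S$ have $r\ge1$ free coordinates, and let $\pi$ be the projection onto the corresponding coordinate subspace $\mathbb R^r$. Choose a matrix $A$ with $\det A>0$ and $AT(s_ie_i)=s_ie_i$ for $i\in I$. Let $T^S$ be the restriction of $\pi AT$ to $\mathbb R^r$. For $Q\subseteq S$ the matrix $AT_Q$ is block triangular with an identity block, so

$$\pi AT_Q=T^S_{\pi Q}\,\pi,\qquad \operatorname{sign}\det T^S_{\pi Q}=\epsilon(Q). \tag{5}$$

Put $d(S)=\deg T^S$. For a single orthant put $d(Q)=\epsilon(Q)$.

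The map $\pi A$ is the quotient by the span of the $T(s_ie_i)$, $i\in I$. A different choice of $A$ therefore composes $T^S$ with an invertible linear map, whose determinant is positive by (5). Hence $d(S)$ is well defined. For the same reason, if $S'\subseteq S$, then $d(S')$ may be computed from either $T$ or $T^S$. If $T$ is in general position, so is $T^S$.

**Lemma 2.1.** *Let $T$ be non-degenerate. Any vector $q$ is covered by at most $d(S)+k(S)$ positive orthants of $S$.*

*Proof.* This is clear if $S$ is an orthant. Otherwise, by (5), the projections of the orthants in question cover $\pi Aq$ under $T^S$. They also cover every sufficiently close regular value of $T^S$. Such a value is covered by at most $k(S)$ negative orthants, and (DEG2) gives the bound. ∎

## 3. Computing the Degree from a Halfspace

Write $Q^i$ for the reflection of the orthant $Q$ in the hyperplane $x_i=0$. The next lemma is an instance of the familiar method of summing local degrees over a degenerate fibre (see [G], [Sr1]). We include a proof.

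**Lemma 3.1.** *Let $T$ be in general position, let $H=\{x:sx_i\ge0\}$ with $s=\pm1$, and put $v=T(se_i)$. Then*

$$\deg T=d(H)+\sum_{Q\subseteq -H,\ Q\text{ covers }v}\epsilon(Q), \tag{6}$$

$$\deg T=\sum_{Q\subseteq -H,\ Q\text{ covers }-v}\epsilon(Q). \tag{7}$$

*The orthants in (6) satisfy $\epsilon(Q^i)=-\epsilon(Q)$, and those in (7) satisfy $\epsilon(Q^i)=\epsilon(Q)$.*

*Proof.* Choose $w$ so that no $T_Q^{-1}w$ has a zero coordinate. For small $\delta>0$ the vectors $\pm v+\delta w$ are regular, and we apply (DEG2) to them.

If $Q\subseteq-H$, general position implies that $T_Q^{-1}v$ has no zero coordinate. So $Q$ covers $\pm v+\delta w$ exactly when it covers $\pm v$.

If $Q\subseteq H$, then
$$T_Q^{-1}(\pm v+\delta w)=\pm se_i+\delta T_Q^{-1}w.$$
With the minus sign this point lies outside $H$, which proves (7). With the plus sign it is interior to $Q$ exactly when $\pi T_Q^{-1}w$ is interior to $\pi Q$. By (5), this says that $\pi Q$ covers the regular value $\pi Aw$ of $T^H$. These orthants therefore contribute $d(H)$, which proves (6). (If $n=1$, the single orthant $H$ contributes $\epsilon(H)=d(H)$.)

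Finally, for $Q\subseteq-H$, the matrix $T_{Q^i}$ is $T_Q$ with its $i$th column replaced by $sv$. Cramer's rule gives
$$\det T_{Q^i}/\det T_Q=s\,(T_Q^{-1}v)_i.$$
This is negative if $Q$ covers $v$ and positive if $Q$ covers $-v$. ∎

Let $T$ be in general position, let $R$ be a negative orthant, and suppose $se_i\in R$. We call $(R,i)$ a *tuck* in direction $i$ if $R^i$ covers $T(se_i)$. In that case $R^i$ is positive, and the cone $T(R)$ lies inside $T(R^i)$.

For a halfspace $H$ bounded by $x_i=0$, let $u(H)$ be the number of tucks $(R,i)$ with $R\subseteq H$. These tucks correspond to the positive terms of the sum in (6), so

$$\deg T\le d(H)+u(H). \tag{8}$$

**Theorem 3.2.** *Let $T$ be non-degenerate, with $k$ negative orthants. If some halfspace $H=\{sx_i\ge0\}$ contains exactly $a$ of them, then*

$$-a\le\deg T\le\max(1,2a). \tag{9}$$

*In particular,*

$$-k/2\le\deg T\le\max(1,k). \tag{10}$$

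*Proof.* We may assume general position. One of two opposite halfspaces has $a\le k/2$, so (9) implies (10).

Each negative term $Q$ of (7) gives a negative orthant $Q^i\subseteq H$. Hence $\deg T\ge-a$.

For the upper bound we use induction on $n$. We have $d(H)\le\max(1,a)$, trivially if $n=1$ and by (10) for $T^H$ otherwise. Since $u(H)\le a$, inequality (8) gives $\deg T\le\max(1,a)+a=\max(1,2a)$. ∎

**Remark.** The case $a=0$ is [H, Theorem 4.10]. The $3\times3$ matrix with $-1$ on the diagonal and 2 elsewhere has degree $-2$ [H, Example 5.2]. Its principal minors of orders $0,1,2,3$ are $1,-1,-3,27$. The reversed map has $\deg T=k=2$, so the coefficient of $k$ in the upper bound of (10) is best possible.

## 4. Estimates Involving the Dimension

To gain a factor of $n$, we use Lemma 3.1 in all directions at once. We organize the count with the subdivision from Howe's proof of (2).

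Suppose $k\ge1$, and start with $\mathbb R^n$. Whenever a semiorthant contains two or more negative orthants, *cut* it into two halves along a free coordinate that separates two of them. We end with $k$ *final pieces*, each containing exactly one negative orthant. For each cut, let $a\le b$ be the numbers of negative orthants in its halves, so that $a\ge1$.

The first inequality below is the usual induction for the edge-isoperimetric inequality on the cube (cf. [Ha]). The second is a truncated version.

**Lemma 4.1.** *For every $t\ge1$,*

$$\sum_{\text{cuts}}a\le\tfrac12k\log k,\qquad \sum_{\text{cuts}}\min(a,t)\le\tfrac12k\log(4t)-\min(k,t). \tag{11}$$

*Proof.* The binary entropy function is concave, so it is at least $2x$ on $[0,\frac12]$. Thus
$$a\log a+b\log b+2a\le(a+b)\log(a+b),$$
and the first inequality follows by induction on $k$.

If $k\le2t$, the second inequality follows from the first, because $\frac12k\log(4t/k)\ge\min(k,t)$. This is clear for $k\le t$. On $[t,2t]$ the left side is concave in $k$ and equals $t$ at both ends.

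If $k>2t$, the first cut has $b>t$. By induction the sum is at most
$$\min(a,t)+\left(\tfrac12a\log(4t)-\min(a,t)\right)+\left(\tfrac12b\log(4t)-t\right)=\tfrac12k\log(4t)-t.\qquad∎$$

**Proposition 4.2.** *If $T$ is non-degenerate with $k$ negative orthants and $\deg T=-\Delta<0$, then*

$$n\Delta\le\tfrac12k\log k\qquad\text{and}\qquad(n+1)\Delta\le\tfrac12k\log(4\Delta). \tag{12}$$

*Proof.* Assume general position. By (7), for each $i$ there are at least $\Delta$ pairs $\{Q,Q^i\}$ with both members negative. In particular $k\ge2\Delta$. Select exactly $\Delta$ pairs for each $i$.

Every selected pair is separated by some cut. A cut along coordinate $i$ separates only pairs in direction $i$, and these pairs are disjoint. So it separates at most $\min(a,\Delta)$ selected pairs. Hence $n\Delta\le\sum\min(a,\Delta)$, and (11) gives both assertions. ∎

For positive degrees we must count tucks. The next lemma reflects the known restrictions on the signs of the entries of a matrix with negative principal minors [P-R].

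**Lemma 4.3.** *Let $T$ be in general position, and let $R$ be the only negative orthant in a semiorthant $S$. Then $(R,i)$ is a tuck for at most two free coordinates $i$ of $S$.*

*Proof.* Suppose there are three such coordinates, say $1,2,3$. Let $s_je_j$ be the generators of $R$, and define a matrix $M$ by
$$T(-s_ie_i)=-\sum_jm_{ji}\,T(s_je_j).$$
If $R^J$ is obtained by reflecting $R$ in the coordinates of $J$, then $\det T_{R^J}=\det T_R\det M_{JJ}$. Therefore $\det M_{JJ}<0$ for every non-empty $J\subseteq\{1,2,3\}$.

For $i\le3$, the vector $T(s_ie_i)$ is a strictly positive combination of $T(-s_ie_i)$ and the $T(s_je_j)$ with $j\ne i$. This means that $m_{ii}<0$ and $m_{ji}>0$ for $j\ne i$. Scale these three columns by positive numbers so that $m_{ii}=-1$. The minor on $\{1,2\}$ is negative, so $m_{12}m_{21}>1$. The minor on $\{1,2,3\}$ is then
$$-1+m_{12}m_{21}+m_{13}m_{31}+m_{23}m_{32}+m_{12}m_{23}m_{31}+m_{13}m_{32}m_{21}>0,$$
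a contradiction. ∎

**Lemma 4.4.** *Let $T$ be in general position, with $k$ negative orthants and $u_i$ tucks in direction $i$. For every integer $t\ge1$,*

$$\sum_{i=1}^n\min(u_i,3t)\le k\left(5+\tfrac32\log t\right). \tag{13}$$

*Proof.* If $k=0$ there are no tucks. Otherwise select $\min(u_i,3t)$ tucks in each direction $i$. By Lemma 4.3, at most $2k$ selected tucks $(R,i)$ have $i$ free in the final piece containing $R$. For each of the others, some semiorthant containing $R$ was cut along coordinate $i$. Assign the tuck to that cut.

Consider a cut along coordinate $i$, with halves $S'$ and $S''$, where $k(S')=a\le k(S'')$. At most $a$ assigned tucks have $R\subseteq S'$. For those with $R\subseteq S''$, the reflections $R^i$ are distinct positive orthants of $S'$, and they all cover the same vector. By Lemma 2.1 there are at most $d(S')+a$ of them. Moreover $d(S')\le a$, by (10) for the local map, or trivially if $S'$ is an orthant.

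So the cut receives at most $3a$ tucks, however large $k(S'')$ may be. It also receives at most $3t$, since they all have the same direction. By (11), the number of selected tucks is at most
$$2k+3\sum_{\text{cuts}}\min(a,t)\le2k+\tfrac32k\log(4t),$$
which is (13). ∎

**Theorem 4.5.** *Let $T$ be a non-degenerate map of $\mathbb R^n$ with $k$ negative orthants and degree $d\ne0,1$. Put $\Delta=\max(d-1,-d)$. Then*

$$n\Delta\le2k\log(11\Delta). \tag{14}$$

*Proof.* For $d<0$ this follows from (12). So let $d=1+\Delta$, and assume general position. Put
$$L=5+\tfrac32\log\Delta,\qquad \phi(S)=\min(d(S)-1,\Delta).$$
Define $c_0=0$ and $c_r=\frac12c_{r-1}+\frac1{2r}$. We claim that every semiorthant with $r$ free coordinates satisfies

$$\phi(S)\le c_rL\,k(S). \tag{15}$$

For $r=0$ we have $\phi(S)\le0$. Let $r\ge1$, and apply Lemma 4.4 to $T^S$ with $t=\Delta$. For some free coordinate $i$, the number $u_i$ of tucks of $T^S$ satisfies
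$$\min(u_i,3\Delta)\le Lk(S)/r.$$

If $u_i\ge3\Delta$, then $\phi(S)\le\Delta\le Lk(S)/(3r)$. This gives (15), since $c_r\ge1/(2r)$.

Otherwise $u_i\le Lk(S)/r$. Let $S'$ and $S''$ be the halves of $S$ along coordinate $i$, and let $u'$ and $u''$ be their shares of the $u_i$ tucks. By (8) for $T^S$, we have $d(S)\le d(S')+u'$. Since $u'\ge0$, it follows that $\phi(S)\le\phi(S')+u'$. The same holds for $S''$. Adding and using induction,
$$2\phi(S)\le c_{r-1}L\,k(S)+Lk(S)/r=2c_rL\,k(S).$$
This proves (15).

For $r=1,2,3,4$ the values of $rc_r$ are $\frac12,1,\frac54,\frac43$. For $r\ge5$, induction gives
$$rc_r\le\frac{r}{2(r-1)}\cdot\frac43+\frac12\le\frac43.$$
Taking $S=\mathbb R^n$ in (15), we conclude that
$$n\Delta\le\tfrac43Lk=k\left(\tfrac{20}3+2\log\Delta\right)\le2k\log(11\Delta).\qquad∎$$

**Corollary 4.6.** *Let $T$ be non-degenerate, with $k\ge1$ negative and $p\ge1$ positive orthants.*

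a) *Estimate (3) holds.*

b) *If $k\le n$, then $\deg T\ge0$. If $k\le n/7$, then $\deg T$ is 0 or 1.*

c) *A regular value has at most $2k+1+2k\log(11k)/n$ inverse images. If $k\le n/7$, it has at most $2k+1$.*

*Proof.* a) The first term of (3) comes from (10). That inequality also gives $\Delta\le k$, so the second term follows from (14). For the third we may assume $\deg T>0$, and we apply the first part of (12) to the reverse of $T$.

b) The functions $\Delta/\log(4\Delta)$ and $\Delta/\log(11\Delta)$ increase for $\Delta\ge1$. So a negative degree forces $k\ge n+1$ by (12). Any degree other than 0 and 1 forces $k\ge n/(2\log11)>n/7$ by (14).

c) By (DEG2), a regular value covered by $j$ negative orthants has exactly $\deg T+2j$ inverse images. Now use $j\le k$ together with a) and b). ∎

**Remark.** Part b) extends the degree bound for one exceptional orthant ([K-S], [H, Corollary 4.12]) to a number of them proportional to $n$, in arbitrary positions. When $\log k=o(n)$, part c) replaces Howe's bound $3k$ on the number of solutions by $(2+o(1))k+1$ at regular values. Example 5.5 shows that the constant 2 is optimal.

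## 5. Degree Computations

We now construct maps of large degree with few negative orthants. Taking a direct sum with an identity map is of no use, since each new coordinate doubles $k$. In the construction below, each new coordinate adds only a fixed amount to the bound on $k$.

Two of the ingredients are familiar. Degrees of binomial size go back to [M] and [St], and repeated folding by absolute values is a standard way to produce many linear pieces (see, for example, [T]). Here the folding reduces the Jacobian to a $2\times2$ matrix, whose sign can be controlled by coordinates that do not affect the degree.

Put $b_m=\binom{m-1}{\lfloor(m-1)/2\rfloor}$.

**Proposition 5.1.** *Let $1\le m\le n-1$, put $r=n-m-1$, and let $d$ be an integer with $|d|\le b_m$. There is a non-degenerate map of $\mathbb R^n$ of degree $d$ for which an orthant is positive whenever at least two of its last $r$ coordinates are positive. In particular, the map has at most $2^{m+1}(n-m)$ negative orthants.*

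*Proof.* Use coordinates $x_0,x_1,\dots,x_m,z_1,\dots,z_r$. Choose $w\in\mathbb R^m$ near $(1,\dots,1)$ so that the numbers $w\cdot s$, for $s\in\{\pm1\}^m$, are distinct, and so that sign vectors with fewer minus signs give larger numbers. Let $\theta$ differ from all these numbers, and let $\eta=\pm1$. Define $T_{\delta,\lambda}\in\mathcal P$ to have the following components, in order:

$$\begin{aligned}
&|x_m|-x_0+\lambda\sum_{j=1}^rz_j^+,\\
&\eta\Big(\sum_{l=1}^mw_lx_l-\theta x_0\Big)+(-1)^m\lambda\sum_{j=1}^rj\,z_j^+,\\
&|x_l|-x_0-\delta x_{l+1}\qquad(1\le l<m),\\
&z_j+2rx_0-jx_1\qquad(1\le j\le r).
\end{aligned}\tag{16}$$

*The degree for $\delta=\lambda=0$.* Consider an orthant where $x_1,\dots,x_m$ have signs $s$. Taking $s_lx_l-x_0$ as a variable in place of $x_l$, we see that the determinant is
$$\pm\eta\,(w\cdot s-\theta)\,s_1\cdots s_m,$$
where the leading sign depends only on $m$ and $r$. So $T_{0,0}$ is non-degenerate.

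The vector $(0,\eta,0,\dots,0)$ has one inverse image for each $s$ with $w\cdot s>\theta$, namely
$$x_0=(w\cdot s-\theta)^{-1},\qquad x_l=s_lx_0,\qquad z_j=(js_1-2r)x_0.$$
None of these coordinates vanishes. By (DEG2),
$$\deg T_{0,0}=\pm\eta\sum_{w\cdot s>\theta}s_1\cdots s_m.$$
As $\theta$ decreases, the sum starts at 0 and moves in steps of $\pm1$. With $h=\lfloor(m-1)/2\rfloor$, it passes through
$$\sum_{i\le h}(-1)^i\binom mi=(-1)^hb_m.$$
We can therefore choose $\theta$ and $\eta$ so that the degree is $d$.

*The degree in general.* Fix $0<\delta\le\frac12$ so small that $T_{\delta,0}$ is non-degenerate of degree $d$. Let $\lambda\ge0$, and consider a zero of $T_{\delta,\lambda}$. The first line of (16) gives $|x_m|\le x_0$. The third line then gives $|x_l|\le2x_0$ for $l=m-1,\dots,1$ in turn. The last line gives $z_j\le0$ for every $j$. So the terms containing $\lambda$ vanish, and the point is a zero of $T_{\delta,0}$, hence the origin. By (DEG1), $\deg T_{\delta,\lambda}=d$ for every $\lambda\ge0$.

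*The signs.* Fix an orthant $Q$, and let $Z$ be the set of $j$ with $z_j\ge0$ on $Q$. The Jacobian of the last $n-2$ components with respect to the last $n-2$ variables is triangular, with determinant $(-\delta)^{m-1}$. Its Schur complement is
$$B_Q+\lambda\sum_{j\in Z}\begin{pmatrix}1\\(-1)^mj\end{pmatrix}\begin{pmatrix}-2r&j\end{pmatrix},$$
where the $2\times2$ matrix $B_Q$ does not depend on $\lambda$. By the Cauchy–Binet formula, the determinant of $T_{\delta,\lambda}$ on $Q$ is a polynomial of degree at most 2 in $\lambda$, with $\lambda^2$ coefficient
$$2r\,\delta^{m-1}\sum_{j,j'\in Z,\ j<j'}(j'-j)^2.$$
This coefficient is positive when $|Z|\ge2$. None of the polynomials is identically zero, because $T_{\delta,0}$ is non-degenerate.

For large $\lambda$, then, $T_{\delta,\lambda}$ is non-degenerate, and only the $2^{m+1}(r+1)$ orthants with $|Z|\le1$ can be negative. ∎

**Theorem 5.2.** *Let $d\ne0,1$ be the degree of some non-degenerate map of $\mathbb R^n$, and put $\Delta=\max(d-1,-d)$. The least number $K(n,d)$ of negative orthants of such a map satisfies*

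$$\frac{n\Delta}{2\log(11\Delta)}\le K(n,d)\le32\,n\Delta\sqrt{\log(4\Delta)}.$$

*Proof.* The lower bound is Theorem 4.5.

For the upper bound, let $m\ge1$ be least with $b_m\ge|d|$. Then $K(n,d)\le n2^{m+1}$. This follows from Proposition 5.1 if $n>m$, and from $K(n,d)\le2^n$ otherwise.

If $|d|=1$, then $m=1$ and we are done. Otherwise $m\ge3$, and the standard estimates for the middle binomial coefficient give
$$|d|>b_{m-1}\ge\max\left\{\frac{2^{m-2}}{\sqrt{2(m-1)}},\ 2^{(m-3)/2}\right\}.$$
The second estimate yields $m-1\le2\log(2|d|)$. The first then yields $2^{m+1}\le16|d|\sqrt{\log(2|d|)}$. Since $|d|\le2\Delta$, the theorem follows. ∎

A halfspace of positive orthants forces the degree to be 0 or 1. The case $r=2$ of Proposition 5.1 shows that nothing similar holds for a quarter space.

**Corollary 5.3.** *For $n\ge4$ there is a non-degenerate map of $\mathbb R^n$ for which every orthant in $\{x_{n-1}\ge0,\ x_n\ge0\}$ is positive, and whose degree is $b_{n-3}\sim2^{n-3}/\sqrt{2\pi n}$.*

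We finish with two examples showing sharpness in Corollary 4.6.

**Example 5.4.** *For every $n$ we have $K(n,-1)=n+1$.*

*Proof.* The lower bound is (12). For the upper bound, consider the symmetric matrix $M_0=(i/j+j/i)$. It has rank at most 2, and its principal minors of order 2 are negative. So each principal submatrix of order at least 2 has one positive and one negative eigenvalue, the others being zero.

For small $\delta>0$, all principal minors of $M=M_0+\delta I$ of order at least 2 are therefore negative. Thus $P_M$ has exactly $n+1$ positive orthants. Since the entries of $M$ are positive, the only solution of (1) for $q>0$ is $x=q$, $y=0$. Hence $\deg P_M=1$. Now reverse $P_M$. ∎

**Example 5.5.** *If $k=2^{m-1}$ and $n\ge m\ge1$, there is a non-degenerate map of $\mathbb R^n$ with exactly $k$ negative orthants and a regular value with at least $2k$ inverse images.*

*Proof.* In coordinates $x_1,\dots,x_m,z_1,\dots,z_{n-m}$, take the components
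$$|x_m|+(-1)^{m-1}4^m\sum_jz_j^+,\qquad |x_l|-\tfrac14x_{l+1}\ \ (l<m),\qquad z_j-x_1.$$
With $s$ and $Z$ as before, the determinant on an orthant is
$$(-1)^{m-1}s_1\cdots s_m+4|Z|.$$
It is never zero, and it is negative on exactly $2^{m-1}$ orthants.

Let $q$ have its first $m$ entries equal to 1 and the others equal to $-3$. For each $s$, put $x_m=s_m$, then $x_l=s_l(1+x_{l+1}/4)$ for $l=m-1,\dots,1$, and $z_j=x_1-3$. We have $0<|x_l|<2$ and $z_j<0$, and this point maps to $q$. Thus $2^m$ orthants cover $q$, and they also cover all nearby regular values. ∎

## 6. Remarks and Questions

Howe suggests, in a remark following his estimate, that a large degree needs many negative orthants to permit the necessary folding. Theorem 5.2 measures this cost. Up to powers of $\log(4\Delta)$, each unit of degree beyond 0 and 1 requires $n$ negative orthants. Three questions remain open here.

1. What is the exact order of $K(n,d)$ when $|d|$ is unbounded? For bounded $d\ne0,1$, Theorem 5.2 shows that it is $n$.

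2. Is $|\deg T|=o(k)$ as $k\to\infty$, uniformly in $n$? Theorem 4.5 gives this when $\log k=o(n)$.

3. Can a regular value of a non-degenerate map have more than $2k+1$ inverse images? By Corollary 4.6 this would require $k>n/7$.
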